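\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}\hspace{0.5mm}}

\title{Clustering hypergraphs with multi-label and unlabeled edges:\\ an approximation dichotomy under the Unique Games Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Categorical edge clustering assigns a label to each node of a hypergraph so that few hyperedges contain a node whose label differs from their own. It has a 2-approximation for any number of labels and any hyperedge size. An interaction may, however, have no label or a list of acceptable ones. With unlabeled hyperedges allowed, we determine which families of lists retain a constant-factor guarantee. The only obstruction is a deep \emph{binary taxonomy}: a complete binary tree of nonempty intersections of lists, in which siblings are disjoint subsets of their parent. If the depth of these trees is bounded, rounding a linear program gives a constant-factor approximation. If it is unbounded, so is the integrality gap, and under the Unique Games Conjecture every constant-factor approximation is NP-hard.

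The same dichotomy holds for node-weighted multicut, for every class of demand graphs closed under duplicating terminals. Here our rounding is sharp: over demand graphs of depth at most $D\ge1$, the supremum of the ratio of minimum multicut to maximum multicommodity flow is exactly $2^{D+1}-2$.
\end{abstract}

\section{Introduction}

Group interactions often come with a type. A paper has a field, a recipe has a cuisine, and a purchase has a product category. Amburg, Veldt, and Benson~\cite{AVB} turned this information into a clustering objective. Each node receives one of $k$ labels, and a hyperedge is a mistake unless all of its nodes receive its label. They showed that the number of mistakes can be approximated within a factor of 2. The guarantee does not deteriorate with the number of labels or the size of the hyperedges, both of which can be large in data.

Labels are not always so definite. A recipe may fit several cuisines, a product may be filed under a department with no subcategory, and some interactions have no type at all. Amburg et al.\ raise the possibility of missing and multiple labels when they treat two categories. With more categories, the natural model gives each hyperedge a \emph{list} of acceptable labels and asks that its nodes agree on one of them. Only the two extremes of this model are well understood. If each list is a single label or the whole label set, the problem is hypergraph multiway cut, and the factor 2 persists~\cite{GVY04,CE}. If all lists are permitted, the best factor is $k-1$ under the Unique Games Conjecture (UGC)~\cite{MV}.

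Here we find the boundary between these two behaviors. Throughout, unlabeled hyperedges are allowed and hyperedge sizes are unrestricted. The \emph{depth} of a family of lists is the number of times that the label set can be split recursively into two disjoint nonempty intersections of lists, where the two parts need not cover their parent. We prove that a class of list families has bounded integrality gap if and only if it has bounded depth. Assuming the UGC and $\mathrm{P}\ne\mathrm{NP}$, the same condition characterizes the existence of any polynomial-time constant-factor approximation.

We first treat bounded depth. The difficulty is that the nodes of a hyperedge must agree on a label although their fractional solutions point to slightly different sets of candidates. We construct a rule that selects a label from every nonempty intersection of lists and changes its choice only a bounded number of times along any nested sequence of such sets, however long. This yields an approximation factor of $h(2^M-1)$. Here $h$ is the Helly number of the lists, $M$ is the value of a guessing game, and $h-1\le M\le 2^{D+1}-2$ at depth $D$. For the original problem the factor is 2.

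We then show that every family of depth $D$ has integrality gap $\Omega(\log^* D)$, whatever other structure it has. The proof uses Ramsey's theorem, and a general result of Ene, Vondr\'ak, and Wu~\cite{EVW} turns the gap into hardness under the UGC.

Finally, we apply both arguments to multicut, where a demand graph specifies which pairs of terminals must be separated. For demand graphs of depth at most $D\ge1$, the worst-case flow-cut gap is exactly $2^{D+1}-2$, with weights on either nodes or edges. The case $D=1$ contains the classical factor 2 for multiway cut. For node weights, the dichotomy extends to all classes of demand graphs closed under duplicating terminals. In particular, under the UGC it is NP-hard to approximate node-weighted multicut within any constant on demand graphs with no induced matching of size two. With edge weights, the same demand graphs admit a 2-approximation~\cite{CM}.

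\section{Preliminaries and related work}

Let $[k]=\{1,\dots,k\}$ be the set of labels. A \emph{label system} $\cL$ is a finite family of nonempty subsets of $[k]$, called \emph{lists}, that includes $[k]$ itself. A set may occur in the family more than once.

\subsection{The clustering objective with label lists}

An instance consists of an explicitly given label system $\cL$ and a hypergraph $(V,E)$. Each hyperedge $e$ is a nonempty set of nodes with a weight $w_e\ge0$ and a list $L_e\in\cL$. Parallel hyperedges and hyperedges of size one are allowed. We call $e$ \emph{unlabeled} if $L_e=[k]$. A clustering $Y\colon V\to[k]$ \emph{satisfies} $e$ if there is a $c\in L_e$ with $Y[v]=c$ for all $v\in e$. The goal is to minimize the weight of the unsatisfied hyperedges.

We use the following linear programming (LP) relaxation, in which $x_v^c$ is the extent to which $v$ has label $c$:
\begin{equation}\label{eq:lp}
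\begin{array}{lll}
\min & \sum_{e\in E} w_e d_e\\[1mm]
\text{s.t.} & \sum_{c} x_v^c=1,\quad x_v^c\ge0 & \text{for all } v\in V,\ c\in[k],\\
& 0\le m_e^c\le x_v^c & \text{for all } e\in E,\ v\in e,\ c\in[k],\\
& m_e^c=0 & \text{for all } e\in E,\ c\notin L_e,\\
& d_e=1-\sum_c m_e^c & \text{for all } e\in E.
\end{array}
\end{equation}
When every $L_e$ is a single label, this is the LP of~\cite{AVB} with complemented node variables. The \emph{integrality gap} of $\cL$ is the supremum, over instances using $\cL$, of the ratio between the optimal cost and the LP optimum. For a vector $x\in\mathbb{R}^k$ we write $x(L)=\sum_{c\in L}x^c$.

\subsection{Taxonomies and depth}

A set of labels is \emph{closed} if it is empty or an intersection of lists. A \emph{taxonomy of depth $D$} is a family of nonempty closed sets $C_\tau$, indexed by the binary strings of length at most $D$, such that
\[
C_{\tau0}\cup C_{\tau1}\subseteq C_\tau
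\quad\text{and}\quad
C_{\tau0}\cap C_{\tau1}=\emptyset
\qquad\text{whenever }|\tau|<D.
\]
The \emph{depth} of $\cL$ is the largest depth of a taxonomy.

The depth is 0 exactly when some label belongs to every list. Such a label satisfies all hyperedges at once, so we assume from now on that the depth is at least 1. The \emph{Helly number} $h\ge2$ is the largest size of an inclusion-minimal subfamily of lists with empty intersection. Thus a family of lists has a common label as soon as every $h$ or fewer of them do.

For example, the system of single labels and $[k]$ has depth 1. It still has depth 1 after we add any lists that all contain one fixed label. If the labels are the leaves of a rooted tree and the lists are the leaf sets of its subtrees, then the depth is the Horton--Strahler number of the tree, with leaves counted as 0. This can be small even when the tree is tall. In contrast, the lists ``any label but $c$'' make every set closed and have depth $\lfloor\log_2k\rfloor$.

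\subsection{Relation to hypergraph labeling and multicut}

Placing the lists on nodes gives \emph{hypergraph labeling with color lists}~\cite{CE,EV,MV}. In the weighted setting, that problem and ours simulate each other. A node list is a heavy hyperedge of size one, and a hyperedge list can be moved to an extra node inside an unlabeled hyperedge. The general guarantees known for it grow with the size of the hyperedges or the number of labels. Chekuri and Ene~\cite{CE} obtain a bound of the first kind from the rounding of Kleinberg and Tardos~\cite{KT}. Mirzakhani and Vondr\'ak~\cite{MV}, proving a conjecture of Ene and Vondr\'ak~\cite{EV}, show that $k-1$ is optimal under the UGC when all lists are allowed. We are not aware of an earlier classification by the family of lists.

For edge-weighted multicut with $p$ demand pairs, the worst-case flow-cut gap is $\Theta(\log p)$~\cite{GVY96}. Chekuri and Madan~\cite{CM} study how approximability depends on the demand graph. For edge weights, they give a polynomial-time 2-approximation whenever the demand graph excludes an induced matching of some fixed size.

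\subsection{Additional related work}

Angel et al.~\cite{Angel} introduced the single-label objective on graphs, in its maximization form. Veldt~\cite{Veldt} determined the integrality gap of the single-label LP, and Han and Veldt~\cite{HV} give a recent combinatorial algorithm. Overlapping variants~\cite{CLSV,LSA} let a \emph{node} take several labels, while each hyperedge keeps one.

Several of our tools come from other areas. The guessing game is modeled on mistake bounds and equivalence queries in learning theory~\cite{Littlestone,Angluin}. Its relation to depth is a quantitative analogue of an equivalence between tree properties in model theory~\cite{CR}. The Ramsey argument adapts an idea of Alon, Livni, Malliaris, and Moran~\cite{ALMM}, who used it for private learning of thresholds, a task tied to the interior point problem of Bun et al.~\cite{BNSV}. The form of the dichotomy resembles the equivalence of private and online learning~\cite{ALMM,BLM}. Our proofs do not invoke any of these results.

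\section{The case of bounded depth}\label{sec:bounded}

Fix a label system of depth $D\ge1$ and Helly number $h$. We first replace depth by a parameter that is easier to use in an algorithm. We then build the selection rule and use it to round the LP.

\subsection{A guessing game}

A player is shown a nonempty closed set and guesses one of its labels. An adversary tries to refute the guess by passing to a nonempty closed subset that avoids it, after which the player guesses again. The \emph{guess number} $\rho(C)$ is the number of refutations under optimal play from $C$. Formally, $\rho(\emptyset)=-1$, and for nonempty closed $C$,
\begin{equation}\label{eq:rho}
\rho(C)=1+\min_{c\in C}\ \max\{\rho(B): B\subseteq C\text{ closed},\ c\notin B\}.
\end{equation}
The \emph{core} $K(C)$ is the nonempty set of labels that attain the minimum. We set $M=\rho([k])$.

\begin{lemma}\label{lem:basic}
Let $C$ be a nonempty closed set.
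\begin{enumerate}
\item[(a)] Every closed $A\subseteq C$ has $\rho(A)\le\rho(C)$.
\item[(b)] $K(C)$ is the intersection of the closed sets $B\subseteq C$ with $\rho(B)=\rho(C)$. In particular, it is closed.
\item[(c)] Every integer from $0$ to $\rho(C)$ is the guess number of a closed subset of $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take $c\in K(C)$. Every closed subset of $C$ that avoids $c$ has guess number less than $\rho(C)$. This settles the case $c\notin A$. If $c\in A$, then using $c$ in~\eqref{eq:rho} for $A$ gives $\rho(A)\le\rho(C)$.

For (b), a label $c\in C$ attains the minimum exactly when every closed $B\subseteq C$ that avoids it has $\rho(B)<\rho(C)$. By (a), this says that $c$ lies in every closed $B\subseteq C$ with $\rho(B)=\rho(C)$.

For (c), equation~\eqref{eq:rho} provides a closed subset of guess number $\rho(C)-1$, and we repeat.
\end{proof}

\begin{lemma}\label{lem:parameters}
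We have $D\le M\le2^{D+1}-2$ and $h\le M+1$. If $h=2$, then $M=D$.
\end{lemma}
\begin{proof}
In a taxonomy, each label of $C_\tau$ is avoided by $C_{\tau0}$ or by $C_{\tau1}$. Hence $\rho(C_\tau)\ge1+\min\{\rho(C_{\tau0}),\rho(C_{\tau1})\}$, which gives $D\le M$.

For the upper bound on $M$, let $A$ and $B$ be closed and let $t\ge0$. We claim that if every closed subset of $A$ disjoint from $B$ has guess number less than $t$, then
\begin{equation}\label{eq:subadd}
\rho(A)\le\rho(A\cap B)+t.
\end{equation}
We use induction on $|A|$. If $A\cap B=\emptyset$, the hypothesis gives $\rho(A)\le t-1$, as required. Otherwise choose $c\in K(A\cap B)$. A closed $A'\subseteq A$ that avoids $c$ inherits the hypothesis, so
\[
\rho(A')\le\rho(A'\cap B)+t\le\rho(A\cap B)-1+t.
\]
Using $c$ in~\eqref{eq:rho} proves the claim.

Now suppose that $\rho(C)\ge2t+1$, and choose a closed $B\subseteq C$ with $\rho(B)=t$. Inequality~\eqref{eq:subadd} fails for $A=C$, so $C$ has a closed subset of guess number at least $t$ that is disjoint from $B$. By induction on $j$, every closed set of guess number at least $2^j-1$ is therefore the root of a taxonomy of depth $j$. It follows that $M<2^{D+1}-1$.

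Next, let $L_1,\dots,L_h$ be a minimal family with empty intersection. For $I\subsetneq[h]$, the set $A_I=\bigcap_{i\in I}L_i$ is nonempty, and each of its labels is avoided by $A_{I\cup\{j\}}$ for some $j\notin I$. Downward induction on $|I|$ gives $\rho(A_I)\ge h-1-|I|$. Taking $I=\emptyset$ yields $M\ge h-1$.

Finally, let $h=2$ and $\rho(C)\ge t\ge1$. By~\eqref{eq:rho}, the closed subsets of $C$ with guess number at least $t-1$ have no common label. Each is an intersection of lists, so two of the lists involved are disjoint. Hence two of these subsets are disjoint. By induction on $t$, the set $C$ is the root of a taxonomy of depth $t$, and so $M\le D$.
\end{proof}

\subsection{A selection rule that rarely changes}

The player can keep a guess until it is refuted, and so changes it at most $M$ times. The current guess then depends on the history of the game. This is of no use for rounding, because different nodes share no history. We need a guess $q(C)\in C$ that depends on $C$ alone.

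The useful fact is that the core \emph{grows} when a set shrinks without losing guess number. By Lemma~\ref{lem:basic}(b), for nonempty closed sets,
\begin{equation}\label{eq:reverse}
B\subseteq C\ \text{ and }\ \rho(B)=\rho(C)
\quad\Longrightarrow\quad
K(C)\subseteq K(B)\subseteq B.
\end{equation}
A nested sequence of sets with one guess number thus produces a nested sequence of cores, running in the opposite direction, and we can recurse on the cores. An integer potential $\Phi$ keeps track of the reversals. For a nonempty closed set $C$ with $t=\rho(C)$, define
\[
\bigl(q(C),\Phi(C)\bigr)=
\begin{cases}
\bigl(\min K([k]),\ 2^M\bigr) & \text{if } t=M,\\[1mm]
\bigl(\min K(C),\ 2^t\bigr) & \text{if } t<M \text{ and } \rho(K(C))=t,\\[1mm]
\bigl(q(K(C)),\ 2^{t+1}-\Phi(K(C))\bigr) & \text{if } t<M \text{ and } \rho(K(C))<t.
\end{cases}
\]
We also set $\Phi(\emptyset)=1$.

\begin{lemma}\label{lem:selector}
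Every nonempty closed set $C$ has $q(C)\in C$ and $1\le\Phi(C)\le2^M$. If $B\subseteq C$ are nonempty and closed, then $\Phi(B)\le\Phi(C)$, and equality implies $q(B)=q(C)$.
\end{lemma}
\begin{proof}
Every closed set of guess number $M$ contains $K([k])$, so $q(C)\in C$ in the first case of the definition. In the other two cases this follows from $K(C)\subseteq C$ and induction on $t=\rho(C)$. The same induction gives
\begin{equation}\label{eq:range}
2^t\le\Phi(C)<2^{t+1},
\end{equation}
with $\Phi(C)>2^t$ in the third case, since there $1\le\Phi(K(C))<2^t$. Hence $1\le\Phi(C)\le 2^M$.

We prove the last statement by induction on $t=\rho(C)$. If $\rho(B)<t$, then $\Phi(B)<\Phi(C)$ by~\eqref{eq:range}. If $\rho(B)=t=M$, then $B$ and $C$ have the same $q$ and $\Phi$. So let $\rho(B)=t<M$. Then~\eqref{eq:reverse} applies, and $\rho(K(C))\le\rho(K(B))\le t$.

\emph{Case 1: $\rho(K(C))=t$.} Here $K(C)$ is a closed subset of $B$ with guess number $t$, so $K(B)\subseteq K(C)$. The cores are equal, and so are the values of $q$ and $\Phi$.

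\emph{Case 2: $\rho(K(C))<t=\rho(K(B))$.} Here $\Phi(B)=2^t<\Phi(C)$.

\emph{Case 3: $\rho(K(B))<t$.} Both sets fall under the third case of the definition. The induction hypothesis for $K(C)\subseteq K(B)$ gives $\Phi(K(C))\le\Phi(K(B))$, and hence $\Phi(B)\le\Phi(C)$. If equality holds, then $q(B)=q(K(B))=q(K(C))=q(C)$.
\end{proof}

\subsection{An algorithm based on the LP relaxation}

For a function $y\colon\cL\to\mathbb{R}$ and a real threshold $\theta$, let
\[
C(y,\theta)=\bigcap\{L\in\cL: y(L)>\theta\},
\]
where the intersection of no lists is $[k]$. This closed set grows with $\theta$. Algorithm~\ref{alg:round} uses one threshold for all nodes. For single labels it reduces to the half-rounding of Chekuri and Ene~\cite{CE}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Rounding for clustering with label lists.}\label{alg:round}
\textbf{Input:} A hypergraph with weights $w_e$ and lists $L_e\in\cL$.\;
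\textbf{Output:} A label $Y[v]$ for each node $v$.\;
Solve LP~\eqref{eq:lp}.\;
Choose $\theta$ uniformly from $(1-1/h,\,1)$.\;
\lFor{$v\in V$}{$Y[v]\leftarrow q(C(x_v,\theta))$.}
\end{algorithm}

We state the main step of the analysis separately, as we will also need it for multicut.

\begin{lemma}\label{lem:agree}
Let $z\colon\cL\to\mathbb{R}$ and $d\ge0$. Call $\theta$ \emph{good} if $\Phi(C(z,\theta-d))=\Phi(C(z,\theta))$. The thresholds that are not good have total length at most $(2^M-1)d$. If $\theta$ is good, then every $y$ with $z\le y\le z+d$ and $C(y,\theta)\ne\emptyset$ satisfies $q(C(y,\theta))=q(C(z,\theta))$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:selector}, the function $\theta\mapsto\Phi(C(z,\theta))$ is nondecreasing and takes values in $\{1,\dots,2^M\}$. It has at most $2^M-1$ jumps, and $\theta$ is good unless one of them lies in $[\theta-d,\theta]$. This proves the first statement. For the second, the bounds on $y$ give
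\[
C(z,\theta-d)\subseteq C(y,\theta)\subseteq C(z,\theta).
\]
At a good threshold all three sets have the same potential, and Lemma~\ref{lem:selector} applies to the last two.
\end{proof}

One good threshold works for every $y$ at once. This is why the size of a hyperedge does not enter the guarantee.

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:round} leaves each hyperedge $e$ unsatisfied with probability at most $h(2^M-1)d_e$. Consequently, the integrality gap is at most $h(2^M-1)$, which is bounded by a function of $D$ alone.
\end{theorem}
\begin{proof}
We first check that $C(x_v,\theta)$ is nonempty, by the usual centerpoint argument. A list with $x_v(L)>\theta$ misses less than $1/h$ of the mass of $x_v$. Any $h$ such lists therefore have a common label, and hence so do all of them.

Fix $e$, and put $z(L)=m_e(L)$ and $d=d_e$. For $v\in e$, the vector $x_v-m_e$ is nonnegative with total mass $d$, so $z(L)\le x_v(L)\le z(L)+d$ for every list $L$. The density of $\theta$ is $h$. By Lemma~\ref{lem:agree}, with probability at least $1-h(2^M-1)d$ the threshold is good, and then all nodes of $e$ receive the label $c=q(C(z,\theta))$.

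It remains to show that $c\in L_e$ at a good threshold. Note that $z(L_e)=1-d$ is the largest value of $z$. If $\theta<1-d$, then $c\in C(z,\theta)\subseteq L_e$. If $\theta\ge1-d$, then $C(z,\theta)=[k]$, so $C(z,\theta-d)$ has potential $2^M>1$. It is therefore nonempty, and its selected label is also $c$. Since $z(L_e)>\theta-d$, we again have $c\in C(z,\theta-d)\subseteq L_e$.

Summing over hyperedges bounds the gap, and Lemma~\ref{lem:parameters} bounds $h$ and $M$ in terms of $D$.
\end{proof}

\xhdr{Computational considerations}
For fixed $D$, the guarantee can be achieved deterministically in polynomial time, even with $\cL$ as part of the input. We do not need to enumerate the closed sets. A nonempty closed set that avoids $c$ lies in a list that avoids $c$. Thus, for nonempty closed $C$ and $t\ge0$, we have $\rho(C)\le t$ exactly when some $c\in C$ satisfies $\rho(C\cap L)\le t-1$ for all lists $L\not\ni c$. This recursion computes $\rho(C)$ and $K(C)$ in time $(k|\cL|)^{O(M)}$, and evaluating $q$ takes at most $M$ core computations. We find $h$ by testing subfamilies of size at most $M+1$. Finally, the output changes only when $\theta$ passes one of the values $x_v(L)$, so we can try all possible outputs and keep the best.

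\section{The case of unbounded depth}\label{sec:unbounded}

We now show that a deep taxonomy forces a large integrality gap. The construction uses only the taxonomy and unlabeled hyperedges, so it applies to every label system.

\subsection{An integrality gap from Ramsey's theorem}

For $n\ge2$, let $R(n)$ be the least integer with the following property: whenever the $n$-subsets of a set of that size are divided into $n$ classes, there are $9n$ elements all of whose $n$-subsets lie in one class. By the bound of Erd\H{o}s and Rado~\cite{ER}, $R(n)$ is at most a tower of twos of height $O(n)$.

Fix a taxonomy $(C_\tau)$ of depth $D\ge R(n)$. A \emph{chain} is a set of binary strings of length less than $D$ that are all prefixes of one string. For a chain $P$, let $C_P$ be the set $C_\tau$ of its shortest string $\tau$. We build an instance as follows.
\begin{itemize}
\item There is a node for each chain of size $n$ and each chain of size $n+2$.
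\item For each chain $P$ of size $n$, an unlabeled hyperedge $e_P$ consists of $P$ and all chains of size $n+2$ that contain $P$.
\item For each chain $P$ of size $n$ and each list $L\supseteq C_P$, there is a hyperedge $\{P\}$ with list $L$.
\end{itemize}
All hyperedges created for $P$ have the same weight $w_P$, to be chosen below. We say that a clustering \emph{respects} $P$ if all nodes of $e_P$ have the same label and this label is in $C_P$. A clustering that does not respect $P$ pays at least $w_P$ on these hyperedges.

\begin{lemma}\label{lem:ramsey}
There are rational weights $w_P\ge0$ of total 1 such that every clustering respects chains of total weight at most $1/2$.
\end{lemma}
\begin{proof}
Let $\omega\in\{0,1\}^D$ be uniformly random, and let $\omega|t$ be its prefix of length $t$. For an $n$-subset $S$ of $\{0,\dots,D-1\}$, put $P(\omega,S)=\{\omega|t:t\in S\}$. We will show that for every random clustering $Y$ independent of $\omega$, some $S$ has
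\begin{equation}\label{eq:half}
\Pr[\,Y\text{ respects }P(\omega,S)\,]\le1/2.
\end{equation}
The minimax theorem then gives a rational distribution on sets $S$ under which~\eqref{eq:half} holds on average for every fixed clustering. We take $w_P$ to be the resulting probability that $P(\omega,S)=P$.

Suppose that~\eqref{eq:half} fails for every $S$. Write $S=\{t_1<\dots<t_n\}$ and set $t_{n+1}=t_n+1$. When $Y$ respects $P(\omega,S)$ with label $c$, define the \emph{exit level}
\[
\xi=\max\{t\le D: c\in C_{\omega|t}\}.
\]
We have $\xi\ge t_1$. Whether the chain is respected, and with which label, is determined by $Y$ and $\omega|t_n$. The two children of $C_{\omega|t_n}$ are disjoint, and the next bit of $\omega$ is uniform. So, given that the chain is respected, $\xi>t_n$ has probability at most $1/2$. It follows that for some $i\in[n]$,
\begin{equation}\label{eq:gap}
\Pr[\,Y\text{ respects }P(\omega,S)\text{ and }t_i\le\xi<t_{i+1}\,]>\frac1{4n}.
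\end{equation}

Classify each $S$ by the least such $i$. Since $D\ge R(n)$, there is a set $U$ of $9n$ levels whose $n$-subsets all have the same index $i$. We choose subsets $S_1,\dots,S_{4n}$ of $U$ as follows. If $i<n$, each contains the $i-1$ smallest and the $n-i-1$ largest elements of $U$, together with one of $4n$ disjoint pairs of consecutive elements from the rest of $U$. If $i=n$, each contains the $n-1$ smallest elements and a different one of the others. In both cases, the $4n$ intervals $[t_i,t_{i+1})$ are pairwise disjoint, and $|S_a\cup S_b|\le n+2$ for all $a,b$.

For every $\omega$, the union of $P(\omega,S_a)$ and $P(\omega,S_b)$ lies in a chain of size $n+2$, so their unlabeled hyperedges share a node. If both chains are respected, they have the same label and hence the same exit level. The events in~\eqref{eq:gap} for $S_1,\dots,S_{4n}$ are therefore pairwise disjoint. Their probabilities sum to more than 1, a contradiction.
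\end{proof}

\begin{theorem}\label{thm:lower}
Every label system of depth $D\ge R(n)$ has an instance with optimal cost at least $1/2$ and LP value at most $2/(n+2)$. In particular, every label system of depth $D$ has integrality gap $\Omega(\log^*D)$.
\end{theorem}
\begin{proof}
With the weights of Lemma~\ref{lem:ramsey}, every clustering costs at least $1/2$. For the LP, choose a label in each $C_\tau$ and let $u_\tau\in\mathbb{R}^k$ be its indicator vector. Set
\[
x_Q=\frac1{|Q|}\sum_{\tau\in Q}u_\tau\quad\text{for each node }Q,
\qquad
m_{e_P}=\frac1{n+2}\sum_{\tau\in P}u_\tau.
\]
Then $m_{e_P}\le x_Q$ for every $Q\in e_P$, and $d_{e_P}=2/(n+2)$. The vector $x_P$ is supported in $C_P$, so each hyperedge $\{P\}$ can take $m=x_P$ at no cost. The LP value is thus at most $2/(n+2)$. The bound on $R(n)$ lets us take $n=\Omega(\log^*D)$ for large $D$.
\end{proof}

\subsection{Hardness of approximation and the dichotomy}

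For a finite set $\Psi$ of cost functions of the form $[k]^j\to[0,1]$, the problem Min-CSP$(\Psi)$ is to minimize a nonnegative weighted sum of such functions applied to tuples of variables. Its \emph{Basic LP} has a distribution on labels for each variable and a distribution on assignments for each term. The marginals must be consistent, and the objective is the expected cost. We use the following result.

\begin{theorem}[Ene, Vondr\'ak, and Wu {\cite[Section 4]{EVW}}]\label{thm:evw}
Suppose that $\Psi$ contains the function of two labels that is 1 when they differ and 0 otherwise. If some instance has optimum at least $s$ and Basic LP value at most $c$, where $c>0$, then under the UGC it is NP-hard to approximate Min-CSP$(\Psi)$ within any constant factor smaller than $s/c$.
\end{theorem}

A proof of Khot's conjecture~\cite{Khot} has been announced in a recent preprint~\cite{UGT}. We keep the conjecture as an explicit hypothesis.

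\begin{theorem}[Dichotomy]\label{thm:main}
Let $\mathcal{S}$ be any class of label systems, each of which allows unlabeled hyperedges. Consider the clustering instances, with arbitrary hyperedge sizes, whose label system is in $\mathcal{S}$.
\begin{enumerate}
\item[(a)] If $\mathcal{S}$ has bounded depth, then the integrality gap is bounded, and there is a deterministic polynomial-time constant-factor approximation.
\item[(b)] If $\mathcal{S}$ has unbounded depth, then the integrality gap is unbounded, and under the UGC it is NP-hard to approximate the problem within any constant factor.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is Theorem~\ref{thm:upper} with the implementation that follows it. The gap in part (b) is Theorem~\ref{thm:lower}.

For hardness, fix $n$ and a system in $\mathcal{S}$ of depth at least $R(n)$. Let $r\ge2$ bound the hyperedge sizes in the instance of Theorem~\ref{thm:lower}. Let $\Psi$ consist of the functions that indicate an unsatisfied hyperedge, for every list and every size up to $r$. Every instance of Min-CSP$(\Psi)$ is a clustering instance over this system, and an unlabeled pair is the function required by Theorem~\ref{thm:evw}.

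A solution of LP~\eqref{eq:lp} gives a Basic LP solution of no larger cost. On a hyperedge $e$, give all nodes the label $c$ with probability $m_e^c$. With the remaining probability $d_e$, label the nodes independently according to $(x_v-m_e)/d_e$. The marginals are the vectors $x_v$, and the expected cost is at most $d_e$. Theorem~\ref{thm:evw} now gives hardness for every factor below $(n+2)/4$, and $n$ was arbitrary.
\end{proof}

\section{Consequences for multicut}\label{sec:multicut}

An instance of \emph{node-weighted multicut} consists of an undirected graph $G$, a set $T$ of terminals, and a \emph{demand graph} $H$ on $T$. The other vertices have weights in $[0,\infty]$. We must delete non-terminals of minimum total weight so that no two terminals adjacent in $H$ remain connected, and we assume that this can be done at finite cost. Edge-weighted multicut is a special case: subdivide each edge by a vertex of the same weight, and give the original non-terminals infinite weight.

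A \emph{fractional multicut} assigns lengths $d_u\ge0$ to the vertices, with length zero on terminals and on vertices of infinite weight, so that every path joining a demand pair has length at least 1. By LP duality, its minimum cost equals the maximum multicommodity flow with the weights as capacities. The \emph{flow-cut gap} is the ratio of the integral optimum to this value.

\subsection{Demand graphs as label systems}

Define a label system $\cL(H)$ whose labels are the maximal independent sets of $H$. Besides the full list, it has a list $L_t$ for each terminal $t$, consisting of the maximal independent sets that contain $t$. A family of lists $L_t$ has a common label exactly when its terminals are independent. So $\cL(H)$ has Helly number 2 whenever $H$ has an edge. We define the \emph{depth of $H$} to be the depth of $\cL(H)$.

This depth can be read directly from $H$. A \emph{demand tree of depth $D$} assigns a terminal $a_\tau$ to each nonempty binary string of length at most $D$, with repetitions allowed, subject to two conditions:
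\begin{itemize}
\item $a_{\tau0}$ and $a_{\tau1}$ are adjacent for every string $\tau$ with $0\le|\tau|<D$;
\item each set $A_\tau=\{a_\sigma:\sigma\text{ is a nonempty prefix of }\tau\}$ is independent.
\end{itemize}

\begin{lemma}\label{lem:tree}
The depth of $H$ is the largest depth of a demand tree in $H$.
\end{lemma}
\begin{proof}
A demand tree gives the taxonomy $C_\tau=\bigcap_{t\in A_\tau}L_t$. Conversely, given a taxonomy, let $T_\tau=\{t:C_\tau\subseteq L_t\}$. These sets are independent, they grow along each branch, and $C_\tau=\bigcap_{t\in T_\tau}L_t$. Since $C_{\tau0}\cap C_{\tau1}=\emptyset$, the union $T_{\tau0}\cup T_{\tau1}$ contains an edge, necessarily with one end in each set. Take these ends as $a_{\tau0}$ and $a_{\tau1}$. Then $A_\tau\subseteq T_\tau$ is independent.
\end{proof}

\subsection{A sharp bound on the flow-cut gap}

The exponential range of the potential $\Phi$ might look wasteful. For multicut it gives exactly the right answer.

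\begin{theorem}\label{thm:flowcut}
For every $D\ge1$, the supremum of the flow-cut gap over instances whose demand graph has depth at most $D$ is $2^{D+1}-2$. This holds for both node weights and edge weights. For fixed $D$, a multicut within this factor of the fractional optimum can be found in polynomial time.
\end{theorem}
\begin{proof}
It suffices to prove the upper bound for node weights and the lower bound for edge weights.

\emph{Upper bound.} We may assume that $H$ has an edge. By Lemma~\ref{lem:parameters}, $\cL(H)$ has $M\le D$. Take an optimal fractional multicut, and let $\dist(t,u)$ be the least total length of the vertices on a path from $t$ to $u$. For each edge $f=uu'$ of $G$, give the full list the value $y_f=1$, and set
\[
y_f(L_t)=\max\bigl\{0,\ 1-\min\{\dist(t,u),\dist(t,u')\}\bigr\}.
\]
Two terminals with values above $1/2$ are joined by a path of length less than 1, so they are not a demand pair. Hence $C(y_f,\theta)\ne\emptyset$ for $\theta>1/2$. Choose $\theta$ uniformly from $(1/2,1)$, label each edge $f$ with $q(C(y_f,\theta))$, and delete every vertex whose incident edges do not all have the same label.

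For two edges at a vertex $u$, the functions $y_f$ differ by at most $d_u$ on each list. We apply Lemma~\ref{lem:agree} with $d=d_u$ and with $z$ the pointwise minimum of these functions. It shows that $u$ is deleted with probability at most $2(2^D-1)d_u$. A vertex of length zero is never deleted. All edges in a remaining component have the same label. Every edge at a terminal $t$ has $y_f(L_t)=1$, so its label is an independent set containing $t$. No remaining component can therefore contain a demand pair.

For the running time, an induced matching with $D+1$ edges would give a demand tree of depth $D+1$, by using its $j$th edge for all sibling pairs at level $j$. So $H$ has no such matching. It consequently has $|T|^{O(D)}$ maximal independent sets~\cite{BY}, and these can be listed in polynomial time~\cite{TIAS}. We then compute $q$ and try all thresholds as in Section~\ref{sec:bounded}.

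\emph{Lower bound.} As in the standard gap examples~\cite{GVY96}, the demands will be pairs that are far apart. Put $\ell=2^D-1$, and let $G$ be a $\Delta$-regular bipartite graph of girth greater than $8\ell$ on $N$ vertices. Such graphs exist for all $\Delta\ge3$, by taking bipartite double covers of the graphs in~\cite{ES}. Give every edge weight 1, and let $\dist$ now denote ordinary graph distance. The terminals are the vertices on one side, and two of them form a demand pair when their distance is at least $2\ell$.

Giving each edge length $1/(2\ell)$ is a fractional multicut of cost $N\Delta/(4\ell)$. Every cycle contains a path of $2\ell$ edges between two terminals, and by the girth this is a shortest path. An integral multicut must thus leave a forest, so it removes at least $N\Delta/2-N$ edges. The gap is at least $2\ell(1-2/\Delta)$, which tends to $2^{D+1}-2$ as $\Delta$ grows.

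It remains to show that $H$ has depth at most $D$. Suppose that it has a demand tree of depth $D+1$, and consider only the strings that begin with 0. Distances between terminals are even, so the diameter $\delta_\tau$ of each independent set $A_\tau$ is at most $2\ell-2$. In particular, all these terminals lie in the ball of radius $2\ell-2$ around $a_0$. By the girth, this ball is a tree whose paths are shortest paths in $G$.

For $|\tau|\le D$, let $b,b'\in A_\tau$ be at distance $\delta_\tau$, and write $a=a_{\tau0}$ and $a'=a_{\tau1}$. The four-point inequality for tree metrics gives
\begin{align*}
2\ell+\delta_\tau
&\le\dist(a,a')+\dist(b,b')\\
&\le\max\{\dist(a,b)+\dist(a',b'),\ \dist(a,b')+\dist(a',b)\}
\le\delta_{\tau0}+\delta_{\tau1}.
\end{align*}
The slacks $s_\tau=2\ell-\delta_\tau$ therefore satisfy $s_{\tau0}+s_{\tau1}\le s_\tau$. We have $s_0=2\ell$, and every slack is at least 2. Summing over the $2^D$ strings of length $D+1$ that begin with 0 gives $2^{D+1}\le2\ell$, a contradiction.
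\end{proof}

\subsection{A dichotomy for node weights}

To \emph{duplicate} a terminal is to add a new vertex to $H$ with the same neighbors. The copy is not adjacent to the original. Closure under duplication means that each terminal may be replaced by a group of terminals.

\begin{theorem}\label{thm:multicut}
Let $\mathcal{H}$ be a class of demand graphs closed under duplicating terminals. If $\mathcal{H}$ has bounded depth, then node-weighted multicut with demands in $\mathcal{H}$ has bounded flow-cut gap and a polynomial-time constant-factor approximation. Otherwise its flow-cut gap is unbounded, and under the UGC it is NP-hard to approximate within any constant factor.
\end{theorem}
\begin{proof}
The bounded case is Theorem~\ref{thm:flowcut}. For the unbounded case, we reduce clustering over $\cL(H)$, for $H\in\mathcal{H}$, to multicut. The construction extends the reduction to node-weighted multiway cut in~\cite{AVB}.

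Form the incidence graph of the hypergraph, with infinite weight on each node and weight $w_e$ on the vertex for $e$. If $e$ has list $L_t$, attach a new copy of $t$ to it as a pendant terminal. Include the original terminals as isolated vertices. The demand graph is obtained from $H$ by duplication, so it is in $\mathcal{H}$. A set of hyperedges can be satisfied simultaneously exactly when, in each of its connected components, the lists have a common label. This holds exactly when the other hyperedges form a multicut. The reduction thus preserves the costs of solutions, and hardness follows from Theorem~\ref{thm:main}(b).

For the gap, we check that the values $d_e$ from LP~\eqref{eq:lp} form a fractional multicut. A path between copies of adjacent terminals $t$ and $t'$ has interior $e_1,v_1,e_2,\dots,v_{j-1},e_j$ with $j\ge2$. We have $x_{v_1}(L_t)\ge1-d_{e_1}$. Crossing an intermediate hyperedge $e$ lowers the mass on $L_t$ by at most $d_e$. Finally, $x_{v_{j-1}}(L_t)\le d_{e_j}$, because $L_t\cap L_{t'}=\emptyset$. Hence $\sum_i d_{e_i}\ge1$, and the gaps of Theorem~\ref{thm:lower} carry over.
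\end{proof}

\begin{corollary}
Under the UGC, it is NP-hard to approximate node-weighted multicut within any constant factor, even when the demand graph has no induced matching of size two.
\end{corollary}
\begin{proof}
This class is closed under duplication, so we need only show that its depth is unbounded. Let the terminals be the nonempty binary strings of length at most $D$, with two strings adjacent when neither is a prefix of the other. Setting $a_\tau=\tau$ gives a demand tree of depth $D$. If $ab$ and $a'b'$ formed an induced matching, then $a'$ and $b'$ would each be comparable to both of the incomparable strings $a$ and $b$. Both would be prefixes of $a$, so they could not be adjacent.
\end{proof}

\section{Discussion}

The constant-factor guarantee for categorical edge clustering extends well beyond one label per hyperedge. It holds for every class of label systems of bounded depth. When unlabeled hyperedges are allowed, and assuming the UGC and $\mathrm{P}\ne\mathrm{NP}$, it holds for no other class. For labels arranged in a hierarchy, the deciding quantity is the Horton--Strahler number of the hierarchy.

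The dichotomy does not give the best ratio for an individual system, and our general upper and lower bounds are far apart. In terms of the guess number, the worst-case gap of LP~\eqref{eq:lp} is at most $(M+1)(2^M-1)$. It is at least $M$, because the system of all lists has $M=k-1$ and gap $k-1$~\cite{MV}. Theorem~\ref{thm:flowcut} shows that exponential growth is unavoidable for the path relaxation of multicut, but we do not know whether the stronger LP~\eqref{eq:lp} has a gap polynomial in $M$. Our lower bounds also use unlabeled hyperedges, and classifying the families that exclude them remains open.

\end{document}
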